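\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\C}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}

\title[A critical weighted Poincar\'e--Sobolev inequality]{Existence and non-existence of extremal functions\\ for a critical weighted Poincar\'e--Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the critical Poincar\'e--Sobolev inequality in the unit ball of $\R^N$, $N\ge3$, with the weight $|x|^\alpha$, $-N<\alpha<0$, for functions of zero weighted mean. For $N=3$ we prove that extremal functions exist if and only if $\alpha>-1$, and that for $\alpha\le-1$ the best constant is that of a half-space. For $\alpha$ sufficiently close to $-N$ they exist if and only if $N\ge7$. In these cases of non-existence, the centered ball is the only maximizer of the constant among bounded Lipschitz domains of given weighted measure. We also show that extremal functions for nearly critical exponents are not antisymmetric if $N=3$, or if $N\ge4$ and $\alpha$ is close to $-N$.

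\medskip
\noindent{\sl Key words: best constant, critical exponent, power weight, Green function, breaking of symmetry}

\noindent{\sl 2020 Mathematics Subject Classification: 46E35, 35B33, 49J40}
\end{abstract}
\maketitle

\section{Introduction}

This paper deals with a Rayleigh quotient with power weights at the critical Sobolev exponent. We ask when its infimum is attained, and we compute the infimum in a range of parameters where it is not.

Let us begin with the unweighted case. Let $N\ge3$ and $2^*=2N/(N-2)$, and let $S_N$ be the best constant in the Sobolev inequality $\|\nabla v\|_2^2\ge S_N\|v\|_{2^*}^2$ on $\R^N$, see \cite{A}, \cite{T}. On a half-space, with no boundary condition, the best constant is
$$
\Sigma_N:=2^{-2/N}S_N .
$$
Gir\~ao and Weth \cite[Proposition 1.2]{GW} showed that in every smooth bounded domain $\Omega$
\begin{equation}\label{unweighted}
\inf\left\{\frac{\|\nabla v\|_2^2}{\|v\|_{2^*}^2}:\ v\in W^{1,2}(\Omega)\setminus\{0\},\ \int_\Omega v\,dx=0\right\}<\Sigma_N ,
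\end{equation}
and that this infimum is attained. Thus, without weights, the existence of minimizers survives at the critical exponent in all dimensions. Existence results on manifolds, and examples of non-attainment on spheres, are due to Demyanov and Nazarov \cite{DN}; see also the account in \cite{BVS}. For a related inequality, non-existence in a triangle is proved in \cite{BVV}.

The weighted problem was introduced by Brock, Chiacchio, Croce and Mercaldo \cite{BCCM}. Let $\Omega\subset\R^N$ be a bounded Lipschitz domain. Throughout the paper
$$
N\ge3,\qquad -N<\alpha<0,\qquad 2\le q\le 2^* .
$$
Let $W^{1,2}(\Omega,|x|^\alpha)$ be the space of functions $v$ such that $v$ and $|\nabla v|$ belong to $L^2(\Omega,|x|^\alpha dx)$, and put
$$
R_{\alpha,q}(v):=\frac{\int_\Omega|\nabla v|^2|x|^\alpha\,dx}{\left(\int_\Omega|v|^q|x|^\alpha\,dx\right)^{2/q}} .
$$
The problem is
$$
({\bf P}^M)\quad \lambda_{\alpha,q}(\Omega):=\inf\left\{R_{\alpha,q}(v):\ v\in W^{1,2}(\Omega,|x|^\alpha)\setminus\{0\},\ \int_\Omega v|x|^\alpha dx=0\right\}.
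$$
We write $\lambda^*_\alpha(\Omega):=\lambda_{\alpha,2^*}(\Omega)$, and $B$ is the unit ball centered at the origin. By \cite[Theorem 2.2]{BCCM}, $\lambda_{\alpha,q}(B)$ is attained for every $q<2^*$. In view of \eqref{unweighted} one might expect the same for $q=2^*$. This is false, and in dimension three we can say exactly when.

\begin{theorem}\label{three}
Let $N=3$.

{\rm(i)} If $-3<\alpha\le-1$, then every $v\in W^{1,2}(B,|x|^\alpha)\setminus\{0\}$ with $\int_Bv|x|^\alpha dx=0$ satisfies
\begin{equation}\label{sharp}
\int_B|\nabla v|^2|x|^\alpha\,dx>\frac34\,\pi^{4/3}\left(\int_B v^6|x|^\alpha\,dx\right)^{1/3}.
\end{equation}
The constant $\frac34\pi^{4/3}=\Sigma_3$ is optimal, so that $\lambda^*_\alpha(B)$ is not attained.

{\rm(ii)} If $-1<\alpha<0$, then $\lambda^*_\alpha(B)<\Sigma_3$ and $\lambda^*_\alpha(B)$ is attained.
\end{theorem}

\noindent The main point is the lower bound \eqref{sharp}, up to and including the threshold. We pass to a half-cylinder and show that the $L^2$ term in the sharp Sobolev inequality is needed there only for the spherical mean of a function. This is done by a pointwise comparison of Green functions, an idea which we take from Benguria, Frank and Loss \cite{BFL}. We then split the spherical mean into two pieces. One carries the boundary value and is paid for by the mean value condition. The other is absorbed by the decay of the weight along the cylinder.

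In higher dimensions the answer for very singular weights changes between $N=6$ and $N=7$.

\begin{theorem}\label{higher}
For every $N\ge4$ there is $\varepsilon_N\in(0,1)$ with the following properties.

{\rm(i)} If $N\in\{4,5,6\}$ and $-N<\alpha<-N+\varepsilon_N$, then $\lambda^*_\alpha(B)=\Sigma_N$ and $\lambda^*_\alpha(B)$ is not attained.

{\rm(ii)} We have $\lambda^*_\alpha(B)<\Sigma_N$, and $\lambda^*_\alpha(B)$ is attained, in each of the cases
\begin{itemize}
\item[(a)] $-\frac{N-1}2<\alpha<0$;
\item[(b)] $N\ge7$ and $-N<\alpha<-N+\varepsilon_N$;
\item[(c)] $N\ge10$ and $-N<\alpha<0$.
\end{itemize}
\end{theorem}

\noindent A special role of low dimensions has been familiar since Brezis and Nirenberg \cite{BN}. Here it comes from an auxiliary eigenvalue which tends to $4$ as $\alpha\to-N$ and has to be compared with $(N-2)^2/4$. For $N=6$ the two numbers coincide, and we use the stability theorem of Bianchi and Egnell \cite{BE}. Our $\varepsilon_N$ is not explicit, and we do not decide the range $-N+\varepsilon_N\le\alpha\le-(N-1)/2$ when $4\le N\le9$.

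Next we turn to the shape of minimizers. We call $v$ {\sl antisymmetric} if $v\circ O=-v$ for some orthogonal map $O$, for instance a reflection. In the disk, minimizers lose their antisymmetry for large $q$: see \cite{GW} for $\alpha=0$ and \cite[Theorem 1.4]{BCCM} for $\alpha<0$. As pointed out in \cite{BCCM}, the method is restricted to the plane. Recently Zhang \cite{Z} proved such a result for $N=3$, $\alpha=0$ and $q$ close to $6$.

\begin{theorem}\label{breaking}
Let $N=3$ and $-3<\alpha<0$, or let $N\ge4$ and let $\alpha>-N$ be sufficiently close to $-N$. Then there is $\widetilde q\in(2,2^*)$ such that for $\widetilde q<q\le2^*$ no minimizer of $({\bf P}^M)$ in $B$ is antisymmetric.
\end{theorem}

\noindent For $N=3$ the proof is a weighted version of Zhang's estimate. For $N\ge4$ it uses the tools of Theorem \ref{higher}.

Finally, the value of the best constant solves a shape optimization problem. Let $\Omega^\sharp$ be the ball centered at the origin with $\int_{\Omega^\sharp}|x|^\alpha dx=\int_\Omega|x|^\alpha dx$, let $r^\sharp$ be its radius, and put $\rho(\Omega):=\sup_{x\in\Omega}|x|$.

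\begin{theorem}\label{SW}
Let $N$ and $\alpha$ be as in Theorem \ref{three}{\rm(i)} or Theorem \ref{higher}{\rm(i)}. Then every bounded Lipschitz domain $\Omega\subset\R^N$ satisfies
\begin{equation}\label{SWineq}
\lambda^*_\alpha(\Omega)\le\left(\frac{r^\sharp}{\rho(\Omega)}\right)^{2|\alpha|/N}\lambda^*_\alpha(\Omega^\sharp).
\end{equation}
In particular $\lambda^*_\alpha(\Omega)\le\lambda^*_\alpha(\Omega^\sharp)$, with equality only for $\Omega=\Omega^\sharp$.
\end{theorem}

\noindent This is a nonlinear counterpart of the Szeg\H o--Weinberger inequality \cite[Theorem 1.5]{BCCM}, which concerns $q=2$, $0<\alpha<N$ and domains symmetric about the origin. No symmetry is needed here. For $q=2$ and the Gaussian weight, the symmetry assumption has been removed by Chiacchio \cite{C}.

The paper is organized as follows. Section 2 contains the reformulation on a half-cylinder and a criterion for existence. The existence statements are proved in Section 3, and the non-existence statements in Sections 4 and 5. Theorems \ref{breaking} and \ref{SW} are proved in Sections 6 and 7.

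\section{Preliminaries}

From now on $q=2^*$, except at the end of Section 6. We put
$$
d:=N+\alpha\in(0,N),\qquad k:=2-d .
$$

\subsection{The problem on a half-cylinder}
Let $\C:=(0,\infty)\times\Sp^{N-1}$, with the product metric and the measure $dt\,d\theta$, where $d\theta$ is the uniform {\sl probability} measure on the sphere. Integrals and norms are taken over $\C$ unless we say otherwise, and $r:=e^{-t}$. To a function $v$ on $B$ we associate $u(t,\theta):=v(e^{-t}\theta)$. Then
$$
R_{\alpha,2^*}(v)=|\Sp^{N-1}|^{2/N}\frac{E(u)}{M(u)^2},\qquad E(u):=\int e^{kt}|\nabla u|^2,\quad M(u):=\|e^{-dt/q}u\|_q .
$$
We call $u$ {\sl admissible} if $v\in W^{1,2}(B,|x|^\alpha)$ and $\int e^{-dt}u=0$. The numbers to be compared are
$$
m:=|\Sp^{N-1}|^{-2/N}\lambda^*_\alpha(B)=\inf\left\{\frac{E(u)}{M(u)^2}:\ u\ne0\mbox{ admissible}\right\}
$$
and
$$
s:=|\Sp^{N-1}|^{-2/N}\Sigma_N=\frac{N(N-2)}4\,W_N^{2/N},\qquad W_N:=\int_0^{\pi/2}\sin^{N-1}\xi\,d\xi .
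$$
For $N=3$ we have $s=\frac34(\pi/4)^{2/3}<\frac23$. Moreover $W_N^2\ge W_NW_{N+1}=\pi/(2N)$, and $(\pi/(2N))^{1/N}$ increases for $N\ge5$. Hence
\begin{equation}\label{wallis}
W_N^{2/N}\ge0.8\ \mbox{ if }N\ge7,\qquad W_N^{2/N}\ge0.83\ \mbox{ if }N\ge10 .
\end{equation}

Define
$$
Q(w):=\int|\nabla w|^2+\frac{(N-2)^2}4\int w^2 .
$$
The substitution $w(t,\theta)=r^{(N-2)/2}f(r\theta)$ turns the Sobolev inequality for $f$ on $\R^N$ into $2^{2/N}s\|w\|_q^2\le Q(w)$ on the whole cylinder $\R\times\Sp^{N-1}$. By even reflection,
\begin{equation}\label{sob}
s\|w\|_q^2\le Q(w)\qquad\forall w\in H^1(\C).
\end{equation}

We write $u_0(t)$ for the mean of $u(t,\cdot)$ over the sphere, and $u_\perp:=u-u_0$. The two parts are orthogonal for $E$ and for $Q$, and for almost every $t$
\begin{equation}\label{gap}
\int_{\Sp^{N-1}}|\nabla_\theta u_\perp|^2d\theta\ge(N-1)\int_{\Sp^{N-1}}u_\perp^2\,d\theta .
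\end{equation}
Therefore, if $E(u)<\infty$, the function $w_\perp:=e^{kt/2}u_\perp$ belongs to $H^1(\C)$, and an integration by parts gives
\begin{equation}\label{perp}
E(u_\perp)=\int|\nabla w_\perp|^2+\frac{k^2}4\int w_\perp^2+\frac k2\int_{\{t=0\}}w_\perp^2\,d\theta .
\end{equation}

The following elementary inequality allows us to exploit the decay of the weight in $M$.

\begin{lemma}\label{split}
If $0\le\phi\le1$ and $w,z\in L^q(\C)$, then
$$
\big\|\phi w+\sqrt{1-\phi^2}\,z\big\|_q^2\le\|w\|_q^2+\|z\|_q^2 .
$$
\end{lemma}
\begin{proof}
We have $(\phi w+\sqrt{1-\phi^2}z)^2\le w^2+z^2$ pointwise. Now use the triangle inequality in $L^{q/2}$.
\end{proof}

\subsection{An upper bound and a criterion for existence}

\begin{lemma}\label{upper}
For every bounded Lipschitz domain, $\lambda^*_\alpha(\Omega)\le\Sigma_N\,\rho(\Omega)^{2\alpha/N}$. In particular $m\le s$.
\end{lemma}
\begin{proof}
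Choose $x_0\in\partial\Omega$ with $|x_0|=\rho(\Omega)$, and let $\vartheta(\varrho)$ be the fraction of the sphere $\{|x-x_0|=\varrho\}$ which lies in $\Omega$. Since $\Omega$ is contained in a half-space with $x_0$ on its boundary, $\vartheta\le\frac12$. By the interior cone property, $\vartheta(\varrho)\ge c>0$ for small $\varrho$.

Let $\psi\in C_0^\infty(\R^N\setminus\{0\})$ be radial with $\int_{\R^N}|\psi|^q=1$, and let $S':=\int_{\R^N}|\nabla\psi|^2$. Put $\psi_\xi(x):=e^{(N-2)\xi/2}\psi(e^\xi(x-x_0))$ and
\begin{align*}
X(\xi)&:=\frac1{S'}\int_\Omega|\nabla\psi_\xi|^2dx=\frac1{S'}\int_{\R^N}|\nabla\psi(y)|^2\,\vartheta(e^{-\xi}|y|)\,dy,\\
Y(\xi)&:=\int_\Omega|\psi_\xi|^qdx=\int_{\R^N}|\psi(y)|^q\,\vartheta(e^{-\xi}|y|)\,dy .
\end{align*}
Since $\log|y|$ is bounded on the support of $\psi$, both $\int_0^TX\,d\xi$ and $\int_0^TY\,d\xi$ equal $\int_0^T\vartheta(e^{-\xi})\,d\xi+O(1)$ as $T\to\infty$. So $X\le Y+o(1)$ along a sequence $\xi\to\infty$. As $c\le Y\le\frac12$ for large $\xi$, we get $XY^{-2/q}\le2^{-2/N}+o(1)$ along it.

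The weighted mean of $\psi_\xi$ tends to zero, and $|x|^\alpha\to\rho(\Omega)^\alpha$ uniformly on the support of $\psi_\xi$. Subtracting the mean, we obtain $\lambda^*_\alpha(\Omega)\le2^{-2/N}S'\rho(\Omega)^{2\alpha/N}$. Points have zero capacity, so $S'$ can be taken arbitrarily close to $S_N$.
\end{proof}

The next lemma adapts a standard argument, compare \cite{BN} and \cite{GW}.

\begin{lemma}\label{criterion}
If $m<s$, then $m$ is attained.
\end{lemma}
\begin{proof}
Let $u_n$ be admissible with $M(u_n)=1$ and $E(u_n)\to m$. We may assume that $u_n$ converges weakly and almost everywhere to an admissible $u$. Put $y_n:=u_n-u$ and $\gamma:=2d/q$. Since $d<N$, there is $\gamma'$ with $\max\{0,-k\}<\gamma'<\gamma$. Hardy's inequality
$$
\int e^{-\gamma't}\big(y_n-y_n(0,\cdot)\big)^2\le\frac4{\gamma'^2}\int e^{-\gamma't}(\partial_ty_n)^2\le\frac4{\gamma'^2}E(y_n)
$$
and the trace inequality show that $\int e^{-\gamma't}y_n^2$ is bounded. By Rellich's theorem on bounded parts of $\C$, it follows that $\int e^{-\gamma t}y_n^2\to0$. Applying \eqref{sob} to $e^{-\gamma t/2}y_n$ we find $sM(y_n)^2\le E(y_n)+o(1)$. Thus
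$$
m=E(u)+E(y_n)+o(1)\ge mM(u)^2+sM(y_n)^2+o(1).
$$
By the Brezis--Lieb lemma \cite{BL}, $M(u)^q+M(y_n)^q\to1$, so that $M(u)^2+M(y_n)^2\ge1+o(1)$. Hence $(s-m)M(y_n)^2\le o(1)$. Therefore $M(u)=1$, and $u$ is a minimizer.
\end{proof}

\section{Existence of solutions to problem $({\bf P}^M)$ for $q=2^*$}

By Lemma \ref{criterion} it suffices to find good test functions. The first ones concentrate at the boundary, as in \cite{AM} and \cite{GW}.

\begin{lemma}\label{bubble}
If $N\ge3$ and $d>(N+1)/2$, then $m<s$.
\end{lemma}
\begin{proof}
Let $y$ be normal coordinates around a point of $\Sp^{N-1}$ and let $X=(y,t)\in\R^N_+$. In these coordinates the metric of $\C$ is Euclidean up to $O(|X|^2)$. Put $U(X):=(1+|X|^2)^{-(N-2)/2}$ and $u_\epsilon:=\eta(X)\epsilon^{-(N-2)/2}U(X/\epsilon)$, where $\eta\ge0$ is a cut-off function equal to $1$ near $0$. The corresponding function $v_\epsilon$ on $B$ satisfies
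\begin{align*}
\int_B|\nabla v_\epsilon|^2|x|^\alpha dx&=\int_{\R^N_+}\big(1+kt+O(|X|^2)\big)|\nabla u_\epsilon|^2dX,\\
\int_Bv_\epsilon^q|x|^\alpha dx&=\int_{\R^N_+}\big(1-d\cdot t+O(|X|^2)\big)u_\epsilon^q\,dX .
\end{align*}
The weighted mean $\bar v_\epsilon$ and the weighted integral of $v_\epsilon^{q-1}$ are $O(\epsilon^{(N-2)/2})$. By convexity, subtracting $\bar v_\epsilon$ therefore lowers the second integral by at most $O(\epsilon^{N-2})$. This error, the error of the cut-off, and the terms $O(|X|^2)$ contribute $O(\epsilon)$ if $N=3$, and $o(\epsilon)$ if $N\ge4$.

If $N=3$, then $|\nabla U|^2\sim|X|^{-4}$ at infinity, and so, with some $a>0$,
$$
R_{\alpha,6}(v_\epsilon-\bar v_\epsilon)\le\Sigma_3\big(1+ak\,\epsilon|\log\epsilon|+O(\epsilon)\big).
$$
Since $k<0$, the claim follows.

If $N\ge4$, let $a$ and $b$ be the averages of $t$ on $\R^N_+$ with respect to $|\nabla U|^2dX$ and $U^qdX$. The integrals $I_j:=\int_0^\infty\varrho^j(1+\varrho^2)^{-N}d\varrho$ satisfy $I_{j+2}=\frac{j+1}{2N-j-3}I_j$. Hence
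$$
\frac ba=\frac{I_NI_{N+1}}{I_{N-1}I_{N+2}}=\frac{N(N-3)}{(N-2)(N+1)},\qquad ka+\frac2q\,db=a\left(2-\frac{4d}{N+1}\right)<0 .
$$
Since $R_{\alpha,2^*}(v_\epsilon-\bar v_\epsilon)\le\Sigma_N\big(1+(ka+\frac2qdb)\epsilon+o(\epsilon)\big)$, the claim follows again.
\end{proof}

The remaining test functions do not concentrate.

\begin{lemma}\label{poly}
{\rm(i)} For every $N\ge3$ we have $\limsup_{d\to0}m\le6$.

{\rm(ii)} If $N\ge10$, then $m<s$ for all $d\in(0,N)$.
\end{lemma}
\begin{proof}
Let $g:=2r^2-r^4$, let $\bar g$ be its weighted mean, and let $q'\in(1,2)$ be the exponent conjugate to $q$. We have $E(g)=16J$, where
$$
J:=\int_0^1r^{d+1}(1-r^2)^2dr=\frac8{(d+2)(d+4)(d+6)} .
$$

(i) As $d\to0$ we have $E(g)\to\frac83$ and $\bar g=O(d)$. Thus $M(\bar g)=O(d^{1-1/q})$ and $M(g-\bar g)\to\|g\|_q$. By H\"older's inequality,
$$
\|g\|_q\ge\frac{\int ge^{-2t}}{\|e^{-2t}\|_{q'}}=\frac13(2q')^{1/q'}\ge\frac23 .
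$$
This gives the bound $\frac83\cdot\frac94=6$.

(ii) By \eqref{wallis}, $s\ge0.83\,N(N-2)/4>16$. Suppose first that $d\le2$. Put $f:=r^2-\frac d{d+2}$, and write $|\cdot|_p$ for the norm of $L^p((0,1),r^{d-1}dr)$. Then $f$ has mean zero, and
$$
\int_0^1gf\,r^{d-1}dr=\frac{4J}{d+2},\qquad |f|_2^2=\frac4{(d+2)^2(d+4)},\qquad |f|_1\le\frac2{d+2}.
$$
H\"older's inequality gives $M(g-\bar g)\,|f|_{q'}\ge4J/(d+2)$, and so
$$
m\le\frac{(d+2)(d+6)}2\cdot\frac{|f|_{q'}^2}{|f|_2^2}.
$$
If $1\le d\le2$, the total mass $1/d$ is at most $1$. Hence $|f|_{q'}\le|f|_2$ and $m\le16$. If $d<1$, we use $|f|_{q'}\le|f|_1^{2/N}|f|_2^{1-2/N}$ and get $m\le\frac{21}2\,5^{2/N}<16$.

Now let $d>2$, and take $u=r^2\theta_1$. The $L^q$ norm of $\theta_1$ on the sphere is at least its $L^2$ norm, and $2q\le5$. Hence
$$
m\le\frac{N+3}{d+2}\,(d+5)^{2/q}\le\frac{N+3}4\,7^{1-2/N},
$$
because the middle term decreases in $d$. The factor $7^{1-2/N}$ is less than $4.8$ for $N=10$, less than $5.1$ for $N=11,12$, and less than $7$ for $N\ge13$. In each case $(N+3)7^{1-2/N}<0.83\,N(N-2)$.
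\end{proof}

\begin{proof}[Proof of Theorems \ref{three}{\rm(ii)} and \ref{higher}{\rm(ii)}]
The condition $\alpha>-(N-1)/2$ is the hypothesis of Lemma \ref{bubble}. For $N\ge7$ we have $s\ge7$ by \eqref{wallis}, so that Lemma \ref{poly} gives $m<s$ in cases (b) and (c). Lemma \ref{criterion} completes the proof.
\end{proof}

\section{Non-existence of solutions to problem $({\bf P}^M)$ for $N=3$ and $\alpha\le-1$}

In this section $N=3$, $q=6$ and $0<d\le2$, so that $k\ge0$. We need two lemmata. The first removes the $L^2$ term from \eqref{sob} for the non-radial part of a function, with no loss in the constant.

\begin{lemma}\label{green}
For every $w\in H^1(\C)$,
$$
s\|w\|_6^2\le\widetilde Q(w):=\int|\nabla w_\perp|^2+2Q(w_0).
$$
\end{lemma}
\begin{proof}
We work on $Z:=\R\times\Sp^2$. By even reflection it suffices to prove $2^{2/3}s\|w\|_6^2\le\widetilde Q(w)$ there. By \eqref{gap}, both $Q$ and $\widetilde Q$ are coercive on $H^1(Z)$. Let $K$ and $\widetilde K$ be the kernels of the inverses of the associated operators, evaluated at $(t,\theta)$ and $(t',\theta')$, and put $\tau:=|t-t'|$.

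The projection onto spherical harmonics of degree $\ell$ has the kernel $(2\ell+1)P_\ell(\theta\cdot\theta')$, where $P_\ell$ is the Legendre polynomial. The inverse of $-\partial_t^2+\nu^2$ has the kernel $e^{-\nu\tau}/(2\nu)$. With $n_\ell:=\ell+\frac12$ and $\nu_\ell:=\sqrt{\ell(\ell+1)}$ we therefore have
$$
K=\sum_{\ell\ge0}e^{-n_\ell\tau}P_\ell(\theta\cdot\theta')=(2\cosh\tau-2\,\theta\cdot\theta')^{-1/2}\ge\frac1{2\cosh(\tau/2)}\ge\frac12e^{-\tau/2},
$$
and
$$
\widetilde K=K-\frac12e^{-\tau/2}+\sum_{\ell\ge1}a_\ell(\tau)P_\ell(\theta\cdot\theta'),\qquad a_\ell(\tau):=\frac{n_\ell}{\nu_\ell}e^{-\nu_\ell\tau}-e^{-n_\ell\tau}.
$$
The function $(1+y)e^{-y}$ decreases for $y\ge0$, and $\nu_\ell\ge1$, $n_\ell^2=\nu_\ell^2+\frac14$. Hence
$$
0\le a_\ell(\tau)=n_\ell\int_{\nu_\ell}^{n_\ell}\frac{(1+\xi\tau)e^{-\xi\tau}}{\xi^2}\,d\xi\le\left(\frac{n_\ell}{\nu_\ell}-1\right)(1+\tau)e^{-\tau}\le\frac{(1+\tau)e^{-\tau}}{8\ell(\ell+1)} .
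$$
Since $|P_\ell|\le1$, the series in $\widetilde K$ converges uniformly, and its modulus is at most $\frac18(1+\tau)e^{-\tau}\le\frac14e^{-\tau/2}$. It follows that
$$
-K\le K-e^{-\tau/2}\le\widetilde K\le K .
$$
For $F\in C_0^\infty(Z)$, the Cauchy--Schwarz inequality and the dual form of the Sobolev inequality on $Z$ now give
$$
\langle w,F\rangle^2\le\widetilde Q(w)\langle\widetilde KF,F\rangle\le\widetilde Q(w)\langle K|F|,|F|\rangle\le\frac{\widetilde Q(w)}{2^{2/3}s}\,\|F\|_{6/5}^2 .
$$
Taking the supremum over $F$ proves the lemma.
\end{proof}

The second lemma deals with the radial part. Put
$$
\phi(t):=e^{-(d/6+k/2)t}=e^{-(1-d/3)t}.
$$

\begin{lemma}\label{radial}
Let $u_0=u_0(t)$ be admissible and not identically zero. Let $h:=u_0(0)$ and
$$
y:=u_0-he^{-2t},\qquad w_0:=he^{(k/2-2)t},\qquad z:=\frac{e^{-dt/6}\,y}{\sqrt{1-\phi^2}} .
$$
Then
\begin{align}
2Q(w_0)+s\|z\|_6^2&<E(u_0)\qquad\mbox{if }1\le d\le2,\label{rad1}\\
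Q(w_0)+s\|z\|_6^2&<E(u_0)\qquad\mbox{if }0<d<1.\label{rad2}
\end{align}
\end{lemma}
\begin{proof}
Since $k\ge0$, we have $|u_0(t)|\le|h|+\sqrt{tE(u_0)}$. We may therefore integrate the mean value condition by parts, which gives
\begin{equation}\label{h}
h=-\int e^{-dt}u_0' .
\end{equation}
Also, $w_0=he^{-(d+2)t/2}$, so that
\begin{equation}\label{Qw}
Q(w_0)=\frac{(d+2)^2+1}{4(d+2)}\,h^2 .
\end{equation}

\smallskip\noindent{\sl Case 1: $1\le d\le2$.} Expanding $E(y)$ and using \eqref{h}, we get $E(y)=E(u_0)-4h^2+4h^2/(d+2)$, that is,
\begin{equation}\label{Ey}
E(u_0)=E(y)+\frac{4(d+1)}{d+2}\,h^2 .
\end{equation}
Let $\tau(t):=\int_0^te^{-k\xi}d\xi$ and $Y(\tau):=y(t)$. If $k>0$, extend $Y$ continuously by a constant for $\tau\ge1/k$. Then $Y(0)=0$ and $E(y)=\int_0^\infty Y'^2d\tau$. We use Bliss's inequality \cite{B}
\begin{equation}\label{bliss}
4s^3\int_0^\infty Y^6\tau^{-4}d\tau\le\left(\int_0^\infty Y'^2d\tau\right)^3,
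\end{equation}
which is the sharp Sobolev inequality for the function $Y(1/|x|)$ on $\R^3$.

Since $0\le k\le1$, we have $\sinh(kt/2)\le k\sinh(t/2)$. This gives $\tau\le e^{(1-k)t/2}(1-e^{-t})$, also for $k=0$ by continuity. Further, $d-k=2(1-k)$ and $1-\phi^2\ge1-e^{-2t/3}\ge\frac23(1-e^{-t})$. Hence
$$
\tau^4e^{-(d-k)t}\le(1-e^{-t})^4\le\frac{27}8(1-\phi^2)^3 .
$$
This means that $z^6\le\frac{27}8\,y^6\tau^{-4}e^{-kt}$. By \eqref{bliss},
$$
s\|z\|_6^2\le\left(\frac{27}{32}\right)^{1/3}E(y).
$$
Now \eqref{rad1} follows from \eqref{Qw} and \eqref{Ey}, because $(d+2)^2+1<8(d+1)$, and $h$ and $E(y)$ do not both vanish.

\smallskip\noindent{\sl Case 2: $0<d<1$.} By \eqref{h} and the Cauchy--Schwarz inequality, $h^2\le E(u_0)/(d+2)$. So \eqref{Qw} gives $Q(w_0)\le\frac5{16}E(u_0)$. Again by \eqref{h}, with $r=e^{-t}$,
$$
y(t)=\int_0^\infty u_0'(\xi)\left({\bf1}_{(0,t)}(\xi)-(1-r^2)e^{-d\xi}\right)d\xi .
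$$
The Cauchy--Schwarz inequality yields $y(t)^2\le D_d(t)E(u_0)$, where
$$
D_d(t):=\int_0^te^{(d-2)\xi}\,d\xi-(1-r^2)^2+\frac{(1-r^2)^2}{d+2}.
$$
This expression is convex in $d\in[0,1]$, and
$$
D_0=\tfrac12r^2(1-r^2)\le r^2(1-r),\qquad D_1\le1-r .
$$
Since $1-\phi^2\ge1-r$, we obtain $z^2\le\big(d\cdot r^{d/3}+(1-d)r^2\big)E(u_0)$. Taking the norm in $L^3(\C)$,
$$
\|z\|_6^2\le\left(d^{2/3}+6^{-1/3}(1-d)\right)E(u_0)\le E(u_0),
$$
because $d^{2/3}\le1-\frac23(1-d)$ and $6^{-1/3}<\frac23$. As $\frac5{16}+s<\frac5{16}+\frac23<1$, this proves \eqref{rad2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}{\rm(i)}]
Let $u\ne0$ be admissible. Its spherical mean $u_0$ is admissible too. Define $w_0$ and $z$ as in Lemma \ref{radial}, and put $w:=w_0+w_\perp$ with $w_\perp:=e^{kt/2}u_\perp$. Then $w\in H^1(\C)$ and
$$
e^{-dt/6}u=\phi w+\sqrt{1-\phi^2}\,z .
$$
If $1\le d\le2$, then Lemma \ref{green} and \eqref{perp} give $s\|w\|_6^2\le E(u_\perp)+2Q(w_0)$. If $d<1$, then $k>1$, and \eqref{sob} and \eqref{perp} give $s\|w\|_6^2\le E(u_\perp)+Q(w_0)$. In both cases, if $u_0\ne0$, Lemmata \ref{split} and \ref{radial} show that
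$$
sM(u)^2\le s\|w\|_6^2+s\|z\|_6^2<E(u_\perp)+E(u_0)=E(u).
$$
If $u_0=0$, then $w_0=z=0$, and $sM(u)^2=s\|\phi w\|_6^2<s\|w\|_6^2\le E(u)$. This proves \eqref{sharp}. The constant is optimal by Lemma \ref{upper}.
\end{proof}

\section{Non-existence of solutions to problem $({\bf P}^M)$ for $N=4,5,6$ and $\alpha$ near $-N$}

Throughout this section $N\ge4$ and $0<d\le\frac12$, so that $\frac32\le k<2$. Distances are taken in $L^2$, and $C$ denotes constants depending only on $N$. Put
$$
P(w):=\int(e^{kt}-1)|\nabla w|^2,
$$
and let $\sigma$ be the positive root of $\sigma^2-k\sigma=N-1$.

\begin{lemma}\label{spectral}
Let $w\in H^1(\C)$ and $E(w)<\infty$. Then
\begin{align}
P(w_\perp)&\ge k\sigma\|w_\perp\|_2^2,\label{Pperp}\\
P(w)&\ge k^2\|w\|_2^2+\dist(w,\R e^{-kt})^2 .\label{Pall}
\end{align}
\end{lemma}
\begin{proof}
Recall that $e^{kt/2}w_\perp\in H^1(\C)$. An integration by parts gives
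\begin{align*}
0&\le\int(e^{kt}-1)(\partial_tw_\perp+\sigma w_\perp)^2\\
&=\int(e^{kt}-1)\big((\partial_tw_\perp)^2+(N-1)w_\perp^2\big)-k\sigma\int w_\perp^2 ,
\end{align*}
and \eqref{Pperp} follows from \eqref{gap}.

Next write $w_0(t)=f(\xi)$ with $\xi=e^{-kt}$. Then $f\in H^1(0,1)$, $f(0)=0$, and
$$
P(w_0)=k\int_0^1(1-\xi)f'^2d\xi,\qquad\|w_0\|_2^2=\frac1k\int_0^1f^2\frac{d\xi}\xi .
$$
The polynomials vanishing at $0$ are dense among such $f$. On them, the operator $Lf:=-\xi((1-\xi)f')'$ is symmetric in $L^2(d\xi/\xi)$, with quadratic form $\int_0^1(1-\xi)f'^2d\xi$. Since $L\xi^j=j^2\xi^j-j(j-1)\xi^{j-1}$, its eigenvalues are $1,4,9,\dots$, and the first eigenfunction is $\xi$. Hence
$$
P(w_0)\ge k^2\|w_0\|_2^2+3k^2\dist(w_0,\R e^{-kt})^2 .
$$
Finally, $N-1\ge k+1$ implies $\sigma\ge k+1$, so that $k\sigma\ge k^2+1$. Adding \eqref{Pperp} we obtain \eqref{Pall}.
\end{proof}

Let $\delta(w):=Q(w)-s\|w\|_q^2\ge0$ be the deficit in \eqref{sob}. For $N=6$ we need the following result of Bianchi and Egnell \cite{BE}.

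\medskip\noindent{\bf Theorem A.} {\sl There is $c_N>0$ such that every $f\in L^{2^*}(\R^N)$ with $\nabla f\in L^2(\R^N)$ satisfies
$$
\|\nabla f\|_{L^2(\R^N)}^2-S_N\|f\|_{L^{2^*}(\R^N)}^2\ge c_N\inf_U\|\nabla(f-U)\|_{L^2(\R^N)}^2,
$$
where $U$ runs over the functions $a(b^2+|x-x_0|^2)^{-(N-2)/2}$ with $a\in\R$, $b>0$, $x_0\in\R^N$.}

\begin{lemma}\label{six}
Let $N=6$. There is $\kappa>0$ such that
$$
\delta(w)+\tfrac12\dist(w,\R e^{-kt})^2\ge\kappa\|w\|_2^2\qquad\forall w\in H^1(\C),\ \forall k\in[\tfrac32,2].
$$
\end{lemma}
\begin{proof}
Otherwise there are $k_n\to k$ and $w_n$ with $\|w_n\|_2=1$ for which the left-hand side tends to zero. Along a subsequence, the even extensions of $w_n$ converge in $L^2(\R\times\Sp^5)$ to $ae^{-k|t|}$ with $a\ne0$. Since $Q(w)\ge4\|w\|_2^2$, Theorem A provides functions
$$
g_n=a_n\left(e^{-t}+(b_n^2+|x_n|^2)e^t-2x_n\cdot\theta\right)^{-2}
$$
with the same limit in $L^2$. Along a further subsequence, $|g_n|^{-1/2}\to|a|^{-1/2}e^{k|t|/2}$ almost everywhere. The functions $|g_n|^{-1/2}$ lie in the span of $e^t,e^{-t},\theta_1,\dots,\theta_6$. This space is finite-dimensional, hence closed under convergence almost everywhere. But its elements are smooth, and $e^{k|t|/2}$ is not.
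\end{proof}

\begin{proof}[Proof of Theorem \ref{higher}{\rm(i)}]
Let $u\ne0$ be admissible. Since $k>0$, the limit $c:=\lim_{t\to\infty}u_0(t)$ exists, and $u_0-c$ decays exponentially. Fix a smooth function $\chi(t)$ with $0\le\chi\le1$, $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Then $w:=u-c\chi\in H^1(\C)$ and $E(w)<\infty$.

\smallskip\noindent{\sl Step 1: $c$ is small.} For $t\ge1$ we have
$$
w_0(t)^2\le P(w)\int_t^\infty\frac{d\xi}{e^{k\xi}-1}\le Ce^{-t}P(w).
$$
Using \eqref{Pall} on the remaining interval $(0,1)$, we get $\|w_0\|_1\le CP(w)^{1/2}$. The mean value condition reads $c\int\chi e^{-dt}=-\int w_0e^{-dt}$, and $\int\chi e^{-dt}\ge e^{-2d}/d$. Hence
\begin{equation}\label{c}
|c|\le Cd\,P(w)^{1/2}.
\end{equation}
In particular $w\ne0$.

\smallskip\noindent{\sl Step 2: passing from $u$ to $w$.} By \eqref{c},
$$
E(u)\ge E(w)-2c\int w_0\,(e^{kt}\chi')'\ge E(w)-Cd\,P(w).
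$$
We apply Lemma \ref{split} with $\phi=e^{-dt/q}$ and $z=c\chi\,(e^{2dt/q}-1)^{-1/2}$. The function $z$ vanishes for $t<1$, and $z^2\le\frac{qc^2}{2d}\,t^{-1}$. Since $q>2$, this gives $\|z\|_q^2\le Cc^2/d$, and so
$$
M(u)^2\le\|w\|_q^2+Cd\,P(w).
$$
As $E(w)=Q(w)+P(w)-\frac{(N-2)^2}4\|w\|_2^2$, we conclude that
\begin{equation}\label{main}
E(u)-sM(u)^2\ge\delta(w)+(1-Cd)P(w)-\frac{(N-2)^2}4\|w\|_2^2 .
\end{equation}

\smallskip\noindent{\sl Step 3: conclusion.} For small $d$, \eqref{Pall} and $k=2-d$ show that the right-hand side of \eqref{main} is at least
$$
\delta(w)+\frac12\dist(w,\R e^{-kt})^2+\left(4-\frac{(N-2)^2}4-Cd\right)\|w\|_2^2 .
$$
If $N=4$ or $N=5$, the last bracket is positive for small $d$. If $N=6$, the whole expression is at least $(\kappa-Cd)\|w\|_2^2$ by Lemma \ref{six}. In all three cases there is $\varepsilon_N>0$, independent of $u$, such that $E(u)>sM(u)^2$ for $d<\varepsilon_N$. Together with Lemma \ref{upper}, this shows that $m=s$ and that $m$ is not attained.
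\end{proof}

\section{Break of antisymmetry for $N\ge3$ and $q$ near $2^*$}

Let $\lambda^{as}_{\alpha,q}$ be the infimum of $R_{\alpha,q}$ over the nonzero antisymmetric functions in $W^{1,2}(B,|x|^\alpha)$.

\begin{lemma}\label{as}
Under the assumptions of Theorem \ref{breaking}, $\lambda^{as}_{\alpha,2^*}>\lambda^*_\alpha(B)$.
\end{lemma}
\begin{proof}
An antisymmetric $w\in H^1(\C)$ has $w_0=0$, and its positive and negative parts have the same $L^q$ norm. Applying \eqref{sob} to each of them gives
\begin{equation}\label{two}
Q(w)\ge2^{2/N}s\|w\|_q^2 .
\end{equation}
Let $u$ be admissible and antisymmetric, so that $u=u_\perp$.

Suppose that $N=3$, so that $-1<k<2$, and put $w:=e^{kt/2}u$. Then $M(u)=\|e^{-(1-d/3)t}w\|_6\le\|w\|_6$. By \eqref{gap},
$$
Q(w)\ge\int\Big((\partial_tw)^2+\frac94w^2\Big)\ge\max\left\{\frac94\int w^2,\ \frac32\int_{\{t=0\}}w^2d\theta\right\}.
$$
If $k\ge0$, then \eqref{perp} gives $E(u)\ge\frac89Q(w)$. If $-1<k<0$, it gives
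$$
E(u)\ge\left(1-\frac{1-k^2}9-\frac{|k|}3\right)Q(w)\ge\frac23Q(w).
$$
By \eqref{two} and Lemma \ref{upper}, $\lambda^{as}_{\alpha,6}\ge\frac23S_3>2^{-2/3}S_3\ge\lambda^*_\alpha(B)$. The constant $\frac23S_3$ is the one found in \cite{Z} for $\alpha=0$.

Now let $N\ge4$ and $d\le\frac12$. Then $u\in H^1(\C)$ and $M(u)\le\|u\|_q$. Put $T:=\int|\nabla u|^2-(N-1)\|u\|_2^2\ge0$. We have $Q(u)=T+\frac{N^2}4\|u\|_2^2$, while \eqref{Pperp} gives $E(u)\ge T+\sigma^2\|u\|_2^2$. By \eqref{two},
$$
\frac{E(u)}{M(u)^2}\ge\min\left\{1,\frac{4\sigma^2}{N^2}\right\}2^{2/N}s .
$$
As $d\to0$, $\sigma\to1+\sqrt N$. If $N\le7$, this limit exceeds $N/2$, so for small $d$ the right-hand side equals $2^{2/N}s>m$. If $N\ge8$, the right-hand side tends to
$$
(1+\sqrt N)^2\,\frac{N-2}N\,(2W_N)^{2/N}\ge14\cdot\frac34\cdot0.8>6
$$
by \eqref{wallis}, and we conclude by Lemma \ref{poly}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{breaking}]
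We now let $q$ vary. By H\"older's inequality, $\liminf_{q\uparrow2^*}\lambda^{as}_{\alpha,q}\ge\lambda^{as}_{\alpha,2^*}$. For each fixed $v$ we have $R_{\alpha,q}(v)\to R_{\alpha,2^*}(v)$, and so $\limsup_{q\uparrow2^*}\lambda_{\alpha,q}(B)\le\lambda^*_\alpha(B)$. By Lemma \ref{as}, $\lambda_{\alpha,q}(B)<\lambda^{as}_{\alpha,q}$ for all $q\le2^*$ close to $2^*$.
\end{proof}

\section{A Szeg\H o--Weinberger inequality at the critical exponent}

\begin{proof}[Proof of Theorem \ref{SW}]
By Theorems \ref{three}(i) and \ref{higher}(i) we have $\lambda^*_\alpha(B)=\Sigma_N$. Scaling gives
$$
\lambda^*_\alpha(\Omega^\sharp)=\Sigma_N\,(r^\sharp)^{2\alpha/N}.
$$
Since $\alpha<0$, inequality \eqref{SWineq} is now a restatement of Lemma \ref{upper}.

The domain $\Omega$ is contained in the centered ball of radius $\rho(\Omega)$, and so $r^\sharp\le\rho(\Omega)$. Hence $\lambda^*_\alpha(\Omega)\le\lambda^*_\alpha(\Omega^\sharp)$. If equality holds, then $\rho(\Omega)=r^\sharp$, and $\Omega$ is a subset of full measure of $\Omega^\sharp$. A Lipschitz domain is the interior of its closure, and therefore $\Omega=\Omega^\sharp$.
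\end{proof}

\end{document}
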